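\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dual[2]{\left\langle #1, #2\right\rangle}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\YY{\mathcal Y}
\newcommand\UU{\mathcal U}
\newcommand\VV{\mathcal V}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ad}{\textup{ad}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence proof for a penalty-type method in inverse optimal control}
\author{Claude}
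\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	This note is concerned with the penalty-type method of Mefo Kue, Mehlitz, and Raasch
	for relaxed inverse optimal control problems.
	Their main theorem says that, for small stepsizes, all weak accumulation points of the
	iterates are stationary.
	We derive it from a single inequality between values of the Lagrangian,
	which is obtained by adding three elementary estimates.
	The proof needs no stability result for solution mappings or multipliers,
	no value function of the penalized subproblem, and no limit of derivatives.
	It works under weaker assumptions and yields an explicit stepsize bound
	which depends on the problem data only.
\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimal control, convergence analysis, inverse optimal control, penalty method

\smallskip
\noindent\textbf{MSC:} 49M20, 49N45, 90C48

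\section{Introduction}\label{sec:intro}

Inverse optimal control asks for parameters of an optimal control problem
whose solution has been observed.
This is a bilevel optimization problem, see \cite{Dempe2002} for an introduction,
and it can be written on a single level with the help of the lower-level optimal value function.
The resulting problem violates Robinson's constraint qualification at all feasible points.
Regularity is restored once the lower-level variables only have to be
$\varepsilon$-optimal, see \cite[Lemmas~5.1 and~5.2]{DHMW2019},
and algorithms for finite-dimensional problems which rely on this relaxation
can be found in \cite{LinXuYe2014,YYZZ2023}.

Recently, Mefo Kue, Mehlitz, and Raasch \cite{MMR2026} introduced a method
for the relaxed problem in Hilbert spaces.
It minimizes a penalized objective over state and control,
adapts the penalty parameter, and takes a projected gradient step in the upper-level variable.
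Their main result, \cite[Theorem~4.11]{MMR2026}, states that weak accumulation points
of an infinite run are stationary if the stepsize is small enough.
The proof given there, which is the only one we know of, rests on sensitivity analysis.
It uses Lipschitz continuity of the lower-level solution mapping,
establishes Lipschitz continuity of the solutions and multipliers of the penalized subproblem,
and deduces that the value function of this subproblem has a Lipschitz continuous derivative,
see \cite[Propositions~3.2, 4.4, and~4.5]{MMR2026}.
The iteration is then identified as a projected gradient method for that function,
and the stability results serve once more to take the limit in the optimality system.
Related finite-dimensional schemes are also analyzed through the smoothness
of a reduced objective, see \cite{JXCC2025,vanLeeuwenAravkin2021}.

In this note, we show that the sensitivity analysis can be omitted.
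We compare the value of the Lagrangian at the new iterate with its value
at an arbitrary admissible point, see Lemma~\ref{lem:key}.
Choosing the old iterate as this point yields descent.
Keeping the point fixed, we may pass to weak limits by lower semicontinuity alone.
It turns out that each weak accumulation point minimizes the Lagrangian
plus a quadratic term centered at that point, and Fermat's rule finishes the proof.
Only the textbook facts listed in Section~\ref{sec:notation} are used without proof.

The ingredients have well-known ancestors.
Inequalities with a free comparison point are standard for proximal gradient methods,
see \cite[Lemma~2.3]{BeckTeboulle2009},
and taking limits in function values in order to obtain stationarity is familiar from
majorization-minimization, see \cite[Theorem~1]{RHL2013}.
Apart from \cite{MMR2026}, the closest work is \cite{YYZZ2023},
where descent of a penalty function is obtained by linearizing the convex lower-level value function,
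as it is here. That paper treats different algorithms in finite dimensions
and takes limits in their optimality conditions.
The idea of bounding the penalty parameter by comparison with the lower-level solution
is taken from \cite[Lemma~4.9]{MMR2026}.

We proceed as follows.
Section~\ref{sec:notation} fixes the notation.
The model problem and two elementary observations about it are the subject of
Section~\ref{sec:problem}.
In Section~\ref{sec:algorithm}, we recall the method and prove the convergence theorem.
Section~\ref{sec:outro} contains closing comments.

\section{Notation}\label{sec:notation}

All spaces are real Hilbert spaces.
We write $\norm{\cdot}$ for norms, including operator norms,
and $\dual{\cdot}{\cdot}$ for dual pairings and inner products.
Duals and adjoints carry a star, Fr\'echet derivatives carry a prime,
and subscripts indicate partial derivatives.
For a nonempty, closed, convex set $M$, the projection onto $M$ is $\proj_M$, and
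$N_M(\bar z):=\{z^*\mid \dual{z^*}{z-\bar z}\le0\text{ for all }z\in M\}$
is the normal cone at $\bar z\in M$.

We rely on the following facts about such a set $M$ and a real-valued function $g$
on the ambient space, see, e.g., \cite{BauschkeCombettes2017}.
If $M$ is bounded, it is weakly sequentially compact.
If $g$ is convex and continuous, it is weakly sequentially lower semicontinuous.
If $g$ is differentiable, each minimizer $\bar z$ of $g$ on $M$ obeys \emph{Fermat's rule}
$\dual{g'(\bar z)}{z-\bar z}\ge0$ for all $z\in M$.
For convex $g$, the converse holds due to the \emph{gradient inequality}
$g(z)\ge g(\bar z)+\dual{g'(\bar z)}{z-\bar z}$.
In particular, $p=\proj_M(q)$ satisfies $\dual{p-q}{z-p}\ge0$ for all $z\in M$.
Finally, if $g'$ is Lipschitz continuous on $M$ with constant $L$, the \emph{descent lemma} gives
$g(z)\le g(\bar z)+\dual{g'(\bar z)}{z-\bar z}+\frac L2\norm{z-\bar z}^2$ for all $z,\bar z\in M$.

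\section{Problem statement and properties}\label{sec:problem}

The setting of \cite[Assumption~3.1]{MMR2026} is in force throughout.

\begin{assumption}\label{ass:setting}
	The following data are given.
	\begin{enumerate}
		\item Hilbert spaces $\YY$, $\UU=\UU^*$, and $\VV=\VV^*$,
			with $\YY$ continuously embedded in $\VV$.
		\item Bounded linear operators $A\colon\YY\to\YY^*$, $B\colon\UU\to\YY^*$,
			and $E\colon\R^n\to\VV$, with $A$ an isomorphism.
		\item Nonempty, bounded, closed, convex sets $X_\ad\subset\R^n$ and $U_\ad\subset\UU$.
		\item A convex, continuously Fr\'echet differentiable function
			$F\colon\R^n\times\YY\times\UU\to\R$.
		\item Numbers $\sigma>0$ and $\varepsilon>0$.
	\end{enumerate}
\end{assumption}

We abbreviate state-control pairs by $v=(y,u)$ and triples by $z=(x,v)=(x,y,u)$,
and likewise for $\bar z$ and $z_k$.
With $S:=A^{-1}B$, the sets
\[
	C:=\{(y,u)\mid Ay=Bu,\ u\in U_\ad\}=\{(Su,u)\mid u\in U_\ad\},
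	\qquad
	Z_\ad:=X_\ad\times C
\]
are nonempty, bounded, closed, and convex.

\subsection{The lower-level problem}

For a parameter $x\in\R^n$, the lower-level problem and its optimal value are given by
\[
	\varphi(x):=\min_{v\in C}f(x,v),
	\qquad
	f(x,y,u):=\frac12\norm{y-Ex}_\VV^2+\frac\sigma2\norm{u}_\UU^2 .
\]
The function $f$ is jointly convex and continuous, and $f(x,\cdot)$ is strictly convex on $C$.
Hence, the minimum is attained at exactly one point $v(x)=(y(x),u(x))$.
All we need to know about $\varphi$ is the next estimate,
which is of a type classical for squared distance functions, see \cite{Moreau1965}.
For the derivative formula, compare \cite[Lemma~4.3]{DHMW2019}.

\begin{lemma}\label{lem:phi}
	The function $\varphi$ is Fr\'echet differentiable with $\varphi'(x)=E^*(Ex-y(x))$, and
	\begin{equation}\label{eq:phi}
		0\le\varphi(x+h)-\varphi(x)-\dual{\varphi'(x)}{h}\le\frac12\norm{Eh}^2
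		\qquad\text{for all }x,h\in\R^n.
	\end{equation}
\end{lemma}
\begin{proof}
	Set $\xi:=f'_x(x,v(x))=E^*(Ex-y(x))$.
	The gradient inequality for $f$ and an expansion of the square give, respectively,
	\begin{align*}
		\varphi(x+h)&\ge\varphi(x)+\dual{\xi}{h}+\dual{f'_v(x,v(x))}{v(x+h)-v(x)},
		\\
		\varphi(x+h)&\le f(x+h,v(x))=\varphi(x)+\dual{\xi}{h}+\tfrac12\norm{Eh}^2 .
	\end{align*}
	The last term in the first line is nonnegative by Fermat's rule.
	Thus, \eqref{eq:phi} holds with $\xi$ in place of $\varphi'(x)$,
	which shows that $\xi$ is the derivative.
\end{proof}

\subsection{The upper-level problem}

The relaxed inverse optimal control problem reads
\begin{equation}\label{eq:IOC}\tag{IOC$_\varepsilon$}
	\min_z\ F(z)
	\quad\text{s.t.}\quad
	z\in Z_\ad,\quad \theta(z):=f(z)-\varphi(x)-\varepsilon\le0 .
\end{equation}
By Lemma~\ref{lem:phi}, $\theta$ is differentiable.
It is also weakly sequentially lower semicontinuous,
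because $f$ has this property and $\varphi$ is continuous on $\R^n$.
For $\alpha\ge0$, we introduce the Lagrangian
\[
	P_\alpha:=F+\alpha\theta .
\]
A point $\bar z\in Z_\ad$ is \emph{stationary} for \eqref{eq:IOC} if there are
$(\lambda^x,\lambda^p,\lambda^u,\alpha)\in\R^n\times\YY\times\UU\times\R$ with
\begin{subequations}\label{eq:stat}
	\begin{gather}
		\label{eq:stat_x}
		(P_\alpha)'_x(\bar z)+\lambda^x=0,\qquad \lambda^x\in N_{X_\ad}(\bar x),
		\\
		\label{eq:stat_v}
		(P_\alpha)'_y(\bar z)+A^*\lambda^p=0,\qquad
		(P_\alpha)'_u(\bar z)-B^*\lambda^p+\lambda^u=0,\qquad
		\lambda^u\in N_{U_\ad}(\bar u),
		\\
		\label{eq:stat_c}
		\alpha\ge0,\qquad\theta(\bar z)\le0,\qquad\alpha\,\theta(\bar z)=0 .
	\end{gather}
\end{subequations}
Inserting the formula for $\varphi'$ gives exactly system (4.1) of \cite{MMR2026},
where $\alpha$ is called $\lambda^{\textup{vf}}$.
The other three multipliers can be eliminated.

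\begin{lemma}\label{lem:multipliers}
	Let $\bar z\in Z_\ad$ and $\alpha\ge0$.
	Then \eqref{eq:stat_v} has a solution $(\lambda^p,\lambda^u)$ if and only if
	$\dual{(P_\alpha)'_v(\bar z)}{v-\bar v}\ge0$ for all $v\in C$.
	Consequently, $\bar z$ is stationary if $\theta(\bar z)=0$ and
	$\dual{P_\alpha'(\bar z)}{z-\bar z}\ge0$ for all $z\in Z_\ad$.
\end{lemma}
\begin{proof}
	As $A^*$ is invertible, the two equations in \eqref{eq:stat_v} have a unique solution,
	and it satisfies $-\lambda^u=S^*(P_\alpha)'_y(\bar z)+(P_\alpha)'_u(\bar z)$.
	Hence, $\dual{(P_\alpha)'_v(\bar z)}{v-\bar v}=-\dual{\lambda^u}{u-\bar u}$
	for each $v=(Su,u)\in C$, which proves the equivalence.
	For the last claim, vary $x$ and $v$ separately.
\end{proof}

\section{The penalty-type solution algorithm}\label{sec:algorithm}

\subsection{Statement of the algorithm}

In the present notation, \cite[Algorithm~4.6]{MMR2026} takes the following form.

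\begin{algorithm}\label{alg}
	Choose $x_0\in X_\ad$, $\alpha_0>0$, $\gamma>1$, $\eta>0$, and $\kappa\in(0,1)$,
	and put $V_{-1}:=\infty$. For $k=0,1,\ldots$, carry out these steps.
	\begin{enumerate}[label=\arabic*.]
		\item Find $v_k\in C$ such that \eqref{eq:stat_v} is solvable
			for $\bar z=z_k:=(x_k,v_k)$ and $\alpha=\alpha_k$.
		\item Put $V_k:=\theta(z_k)$. If $V_k\le0$, stop and return $z_k$.
		\item Put $\alpha_{k+1}:=\gamma\alpha_k$ if $V_k>\kappa V_{k-1}$,
			and $\alpha_{k+1}:=\alpha_k$ otherwise.
		\item Put $w_k:=(P_{\alpha_{k+1}})'_x(z_k)$ and $x_{k+1}:=\proj_{X_\ad}(x_k-\eta w_k)$.
	\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:multipliers} and convexity of $P_{\alpha_k}(x_k,\cdot)$, Step~1 means that
\begin{equation}\label{eq:min}
	v_k\text{ minimizes }P_{\alpha_k}(x_k,\cdot)\text{ on }C .
\end{equation}
This function is continuous and strictly convex on $C$, so the method is well defined.
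As in \cite{MMR2026}, the convergence theorem concerns runs which never stop.
We analyze them under the following conditions.

\begin{assumption}\label{ass:conv}
	The function $F$ is bounded on $Z_\ad$, and there is $L_F\ge0$ such that,
	for each $v\in C$, $F'_x(\cdot,v)$ is Lipschitz continuous on $X_\ad$ with constant $L_F$.
\end{assumption}

This is implied by \cite[Assumption~4.7]{MMR2026}, which requires $F'_x$, $F'_y$, and $F'_u$
to be Lipschitz continuous in all variables.
Indeed, $F'$ is then bounded on the bounded convex set $Z_\ad$,
and so is $F$ by the mean value theorem.
We set
\[
	D:=\sup_{Z_\ad}F-\inf_{Z_\ad}F,
	\qquad
	L:=L_F+\frac{D}{\varepsilon}\norm{E}^2 .
\]

\subsection{Convergence analysis}

In both lemmas below, Assumption~\ref{ass:conv} holds and Algorithm~\ref{alg} does not stop,
so that $\theta(z_k)>0$ for all $k$. The stepsize $\eta>0$ is arbitrary for now.
We first deal with the penalty parameter.

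\begin{lemma}\label{lem:penalty}
	There are $\bar k\in\N$ and $\bar\alpha\in(0,D/\varepsilon]$
	with $\alpha_k=\bar\alpha$ for all $k\ge\bar k$.
	Moreover, $\theta(z_k)\to0$.
\end{lemma}
\begin{proof}
	From $\theta(z_k)>0$ and \eqref{eq:min}, we get
	\[
		F(z_k)\le P_{\alpha_k}(z_k)\le P_{\alpha_k}(x_k,v(x_k))=F(x_k,v(x_k))-\alpha_k\varepsilon ,
	\]
	so $\alpha_k\le D/\varepsilon$.
	Hence, the penalty parameter is multiplied by $\gamma$ only finitely often.
	By Step~3, $0<V_k\le\kappa V_{k-1}$ holds for all large $k$, and $V_k\to0$ follows.
\end{proof}

From here on, let $P:=P_{\bar\alpha}$ and $d_k:=x_{k+1}-x_k$.
The next inequality is the core of the proof.

\begin{lemma}\label{lem:key}
	For all $k\ge\bar k$ and $z=(x,v)\in Z_\ad$, we have
	\begin{equation}\label{eq:key}
		P(z_{k+1})+\Bigl(\frac1\eta-\frac L2\Bigr)\norm{d_k}^2
		\le
		P(z)+\frac{\bar\alpha}2\norm{E(x-x_k)}^2+\frac1\eta\dual{d_k}{x-x_k}.
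	\end{equation}
\end{lemma}
\begin{proof}
	Note that $w_k=P'_x(z_k)$.
	Write $P(z)=G(z)-\bar\alpha\varphi(x)$ with the convex function $G:=F+\bar\alpha(f-\varepsilon)$.
	On $X_\ad$, the mapping $G'_x(\cdot,v_k)$ is Lipschitz continuous with constant
	$L_F+\bar\alpha\norm{E}^2\le L$.
	We apply \eqref{eq:min} for the index $k+1$, and then the descent lemma for $G(\cdot,v_k)$
	together with the lower bound in \eqref{eq:phi}, to obtain
	\begin{equation}\label{eq:one}
		P(z_{k+1})\le P(x_{k+1},v_k)\le P(z_k)+\dual{w_k}{d_k}+\frac L2\norm{d_k}^2 .
	\end{equation}
	The projection in Step~4 satisfies $\dual{d_k+\eta w_k}{x-x_k-d_k}\ge0$, that is,
	\begin{equation}\label{eq:two}
		\dual{w_k}{d_k}+\frac1\eta\norm{d_k}^2\le\dual{w_k}{x-x_k}+\frac1\eta\dual{d_k}{x-x_k}.
	\end{equation}
	Finally, we apply Fermat's rule to \eqref{eq:min}, and then the gradient inequality for $G$
	together with the upper bound in \eqref{eq:phi}, to obtain
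	\begin{equation}\label{eq:three}
		P(z_k)+\dual{w_k}{x-x_k}
		\le P(z_k)+\dual{P'(z_k)}{z-z_k}
		\le P(z)+\frac{\bar\alpha}2\norm{E(x-x_k)}^2 .
	\end{equation}
	The sum of \eqref{eq:one}, \eqref{eq:two}, and \eqref{eq:three} is \eqref{eq:key}.
\end{proof}

We arrive at \cite[Theorem~4.11]{MMR2026}, with an explicit condition on the stepsize.

\begin{theorem}\label{thm:main}
	Let Assumption~\ref{ass:conv} hold, and let Algorithm~\ref{alg} generate an infinite sequence
	$\{z_k\}_{k\in\N}$. Then this sequence has a weakly convergent subsequence.
	If $\eta L<2$, each of its weak accumulation points is stationary for \eqref{eq:IOC}.
\end{theorem}
\begin{proof}
	The first claim holds because $Z_\ad$ is weakly sequentially compact.
	Let $\eta L<2$, so that $c:=1/\eta-L/2>0$.
	For $z=z_k$, inequality \eqref{eq:key} becomes $P(z_{k+1})+c\norm{d_k}^2\le P(z_k)$.
	As $P(z_k)\ge F(z_k)\ge\inf_{Z_\ad}F$, the values $P(z_k)$ converge to some $p\in\R$,
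	and $d_k\to0$.
	Since $\theta(z_k)\to0$, we also have $F(z_k)\to p$.

	Let a subsequence of $\{z_k\}_{k\in\N}$ converge weakly to $\bar z$.
	Then $\bar z\in Z_\ad$, and weak lower semicontinuity gives
	$F(\bar z)\le p$ and $\theta(\bar z)\le0$.
	Along this subsequence, $x_k\to\bar x$ in $\R^n$, so taking the limit in \eqref{eq:key} yields
	\begin{equation}\label{eq:limit}
		F(\bar z)\le p\le F(z)+\bar\alpha\,\theta(z)+\frac{\bar\alpha}2\norm{E(x-\bar x)}^2
		\qquad\text{for all }z\in Z_\ad .
	\end{equation}
	The choice $z=\bar z$ shows $\theta(\bar z)\ge0$.
	Hence, $\theta(\bar z)=0$, and $\bar z$ minimizes the right-hand side of \eqref{eq:limit}
	on $Z_\ad$.
	The derivative of the quadratic term vanishes at $\bar z$, so Fermat's rule gives
	$\dual{P'(\bar z)}{z-\bar z}\ge0$ for all $z\in Z_\ad$.
	By Lemma~\ref{lem:multipliers}, $\bar z$ is stationary.
\end{proof}

We end the section with three observations which are not needed for the theorem.

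\begin{remark}\label{rem:final}
	\hfill
	\begin{enumerate}
		\item It is noted in \cite{MMR2026} that weak accumulation points are even strong ones.
			Here, this follows afterwards.
			Along the above subsequence, $\theta(z_k)\to0=\theta(\bar z)$ implies $f(z_k)\to f(\bar z)$.
			As $f$ is a quadratic form,
			\[
				\frac\sigma2\norm{u_k-\bar u}^2\le f(z_k-\bar z)
				=f(z_k)-f(\bar z)-\dual{f'(\bar z)}{z_k-\bar z}\to0 .
			\]
			Thus, $u_k\to\bar u$ and $y_k=Su_k\to\bar y$ along that subsequence.
		\item The proof in \cite{MMR2026} requires $\eta\ell<2$, where $\ell$ is a Lipschitz constant
			of the derivative of $x\mapsto\min_{v\in C}P_{\bar\alpha}(x,v)$.
			Such stepsizes are covered by the above argument as well:
			$L$ enters only through the resulting bound on $P(z_{k+1})$ in \eqref{eq:one},
			and the descent lemma for this function gives the same bound with $\ell$.
			However, $\ell$ depends on $\bar\alpha$ and, thus, on the run and on $\eta$ itself,
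			whereas $L$ does not depend on $x_0$, $\alpha_0$, $\gamma$, $\kappa$, or $\eta$.
		\item\label{item:hilbert}
			Theorem~\ref{thm:main} remains true if $\R^n$ is replaced by a Hilbert space,
			identified with its dual, provided that $E$ is compact.
			Indeed, finite dimension was only needed to infer $Ex_k\to E\bar x$ and
			$\varphi(x_k)\to\varphi(\bar x)$ from weak convergence of $x_k$ to $\bar x$.
			The first limit now holds by compactness of $E$, and the second one then follows from
			\eqref{eq:phi} with $x=\bar x$ and $h=x_k-\bar x$.
	\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:outro}

We obtained the convergence theorem of \cite{MMR2026} from a bound on the penalty parameter
and inequality \eqref{eq:key}, which accounts for descent, complementarity, and stationarity.
Since no derivative appears in this inequality, weak convergence of states and controls
suffices for the limit.
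For the same reason, the proof covers infinite-dimensional upper-level variables if $E$ is compact,
see Remark~\ref{rem:final}\,\ref{item:hilbert}.
An extension of this kind is named in \cite[Section~6]{MMR2026} as a topic for future work.
The other questions raised there, on inexact subproblem solutions and on driving $\varepsilon$
to zero, are not addressed here.

\end{document}
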